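# Recovering the Sparse Part of a Low-Rank plus Sparse Matrix from a Dimension-Free Number of Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many linear measurements are needed to recover only the sparse component of a $d\times d$ low-rank plus sparse matrix. Suppose the low-rank component is incoherent and has rank $r$. Suppose the sparse component has $s$ nonzero entries, at most $k$ in each row and column, with $k/d=O(1/r)$. Recovering both components takes $\Omega(rd+s)$ measurements. We prove that for the sparse component alone, $\Theta(r^2+rk+s)$ randomized non-adaptive measurements are necessary and sufficient, whatever the dimension. With polylogarithmically more measurements, we give a linearly convergent decoder that runs in time $\mathrm{poly}(r,s,\log d)$, is stable under arbitrary dense noise, and does not depend on the condition number. Randomization is essential: an operator that works for all inputs at once needs $\Omega(rd)$ measurements, even to detect one corrupted entry.

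## 1 Introduction

Many data matrices are the sum of a low-rank background and a few anomalies. In foreground detection and network monitoring, the anomalies are the object of interest and the background is discarded. We consider the model

$$M=X^*+S^*+E\in\mathbb R^{d\times d},\tag{1.1}$$

where $X^*$ has rank at most $r$, $S^*$ has at most $s$ nonzero entries, and $E$ is arbitrary noise. We observe $\mathcal A(M)=(\langle A_i,M\rangle)_{i\le n}$ and wish to estimate $S^*$.

Zhang, Wang and Gu (2017) developed a general framework for this model. For robust matrix sensing with noise variance $\nu^2$, they obtain sample complexity $O((rd+s)\log d)$ and squared error of order $\nu^2(rd+s\log d)/n$. They attribute one term to each component. The term $rd$ dominates when anomalies are rare, and it cannot be avoided if $X^*$ is to be recovered. This raises a basic question about superposition models: *must we pay for a component that we do not want?* The background is unknown and may be arbitrarily larger than $S^*$, so it cannot be treated as noise.

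We show that the background costs far less than its degrees of freedom. Let $k=\beta d$ bound the number of nonzero entries in each row and column of $S^*$, let $\alpha$ be the incoherence parameter of $X^*$, and put

$$n_*=r^2+rk+s .$$

Our contributions are as follows.

- In the noiseless case, the optimal number of randomized non-adaptive measurements lies between $n_*/6$ and $24n_*$. In effect, the dimension $d$ in $rd+s$ is replaced by $r+k$.
- We give an efficient scheme with $O(n_*\log^6(2rs)\log d)$ measurements and error $O(2^{-T}\|S^*\|_F+\|E\|_F)$ after $T$ iterations. Its decoding time is polylogarithmic in $d$, and it has the optimal robustness guarantee $\beta=O(1/(\alpha r))$.
- Every guarantee that is uniform over the inputs requires $\Omega(rd)$ measurements. Hence these savings cannot be obtained from a uniform recovery condition such as restricted isometry or restricted strong convexity.

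**Notation.** We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. We write $Z_\Omega$ for the restriction of $Z$ to an index set $\Omega$, and $a\lesssim b$ for $a=O(b)$. The *leverage* of a subspace $\mathcal U$ with orthogonal projector $\Pi_{\mathcal U}$ is $\mathrm{lev}(\mathcal U)=\max_i\|\Pi_{\mathcal U}e_i\|_2^2$. It does not increase on passing to a subspace. A *Gaussian matrix* with $m$ rows has i.i.d. $N(0,1/m)$ entries. A *CountSketch* $P$ with $m$ rows is defined by $Pe_i=\varsigma(i)e_{h(i)}$, where the values $h(i)\in[m]$ and $\varsigma(i)\in\{\pm1\}$ are independent and uniform.

## 2 Related Work

Low-rank plus sparse decomposition was studied through convex relaxation by Candès et al. (2011), Chandrasekaran et al. (2011) and Hsu et al. (2011). The last of these established the tolerance $\beta=O(1/(\alpha r))$. Compressive versions were considered by Waters et al. (2011), Wright et al. (2013), Zhang et al. (2017) and Tanner and Vary (2020). Feng and Woodruff (2023) gave a streaming algorithm, robust to white-box adversaries, with space $\widetilde O(rd+s)$. All of these methods recover both components, so none can use $o(rd)$ measurements.

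The closest work in aim is Li and Haupt (2015). They locate outlier *columns* of a low-rank matrix by a two-step *adaptive* procedure. Its number of measurements can be as small as $r^2$ plus the number of outliers, up to logarithmic factors. Their analysis requires all but an $O(1/(\alpha r))$ fraction of the columns to be clean. Here the measurements are non-adaptive, every column may be corrupted, and the values of the corruptions are recovered. Dasarathy et al. (2013) recover a matrix with sparse rows and columns from a sketch $ASB^\top$, with no low-rank component. To our knowledge, no earlier result recovers $S^*$ in (1.1) from a dimension-free number of non-adaptive measurements.

We use several known ideas. Cleaning sampled rows and columns and joining them in a CUR decomposition follows Cai et al. (2021). The iteration is a form of model-based hard thresholding (Blumensath and Davies, 2009; Baraniuk et al., 2010). We use CountSketch (Charikar et al., 2002), its product form (Pagh, 2013), and its second-moment analysis on subspaces (Nelson and Nguyễn, 2013). Identifying indices with error-correcting codes follows Gilbert et al. (2012). The lower bounds use a maximal-rank argument that goes back to Flanders (1962).

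## 3 The Proposed Algorithm

Let $\mathcal C$ be the set of matrices of rank at most $r$ whose column and row spaces have leverage at most $\alpha r/d$. Let $\mathcal K(s,a,b)$ be the set of matrices with at most $s$ nonzero entries, at most $a$ per column and at most $b$ per row. We assume

$$X^*\in\mathcal C,\qquad S^*\in\mathcal K:=\mathcal K(s,k,k),$$

where $1\le r,k\le d$ and $k\le s\le kd$. The Frobenius projection $\mathcal P_{\mathcal K(s,a,b)}$ selects a maximum-weight bipartite subgraph under degree and size constraints. It can be computed by minimum-cost flow.

Algorithms 1 and 2 act on $D\times D$ matrices. Algorithm 3 reduces the problem to the case where $D$ is the least power of two above $c_6r^2s^2$. Set $\varepsilon=1/100$, $L=\log(2D)$, and

$$p=\min\{1,c_1L/k\},\qquad b=\lfloor 2pk\rfloor,\qquad m_2=c_2brL,\qquad m_1=c_3L^3(br+bk+s/r),$$

$$q=c_4r,\qquad w=32s,\qquad m=32k+\sqrt w .$$

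Here $c_1,\dots,c_6$ are large absolute constants, chosen in this order, and sizes are rounded up.

Algorithm 1 handles a sparse component with only $b=O(L)$ entries per row. It does not estimate the background. It seeks a contraction $\Theta$ that annihilates the sketched background while barely moving any column $b_j$ of the sketching matrix $B$. This is a convex problem over

$$\mathcal D=\big\{\Theta\in\mathbb R^{m_2\times m_2}:\ \|\Theta\|_2\le1,\ \ \|(I-\Theta)b_j\|_2\le3\varepsilon/\sqrt b\ \text{ for all }j\big\}.$$

---

**Algorithm 1** Annihilation Phase

**Input:** Gaussian $A\in\mathbb R^{m_1\times D}$ and $B\in\mathbb R^{m_2\times D}$; the sketch $N=AM'B^\top$; number of iterations $T$.

Set $S^{(0)}=0$. For $t=0,\dots,T-1$:

1. $N^{(t)}=N-AS^{(t)}B^\top$.
2. $\Theta^{(t)}\in\arg\min_{\Theta\in\mathcal D}\|N^{(t)}\Theta\|_F$.
3. $S^{(t+1)}=\mathcal P_{\mathcal K(s,k,b)}\big(S^{(t)}+A^\top N^{(t)}\Theta^{(t)}B\big)$.

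**Output:** $S^{(T)}$.

---

Running Algorithm 1 with $b=k$ would cost extra powers of $k$. Algorithm 2 therefore applies it only to a random strip of columns and a random strip of rows. The cleaned strips define an approximation $\widehat C\Gamma\widehat R$ of the background. The decoder cannot form this approximation, but it can compute and subtract its sketches.

---

**Algorithm 2** Cancellation Phase, for $M\in\mathbb R^{D\times D}$

**Draw** the following independently.

- Diagonal matrices $\Delta_1,\Delta_2$ whose diagonal entries are i.i.d., equal to $p^{-1/2}$ with probability $p$ and to $0$ otherwise.
- Two pairs $(A_1,B_1)$ and $(A_2,B_2)$ as in Algorithm 1.
- Gaussian $H_1,H_2$ with $q$ rows and Gaussian $F$ with $c_4q$ rows. Put $B_0=H_1\Delta_1$ and $A_0=H_2\Delta_2$.
- $c_5L$ triples $(P,P',\Phi)$. Here $P,P'$ are CountSketches with $m$ rows, and $\Phi(Z)_u=\sum_{g(x,y)=u}Z_{xy}$ for a uniformly random map $g:[m]^2\to[w]$.

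**Measure** $A_1M\Delta_1B_1^\top$, $A_2M^\top\Delta_2B_2^\top$, $FMB_0^\top$ and $A_0MB_0^\top$. For each triple, measure $PMB_0^\top$, $A_0MP'^\top$ and $\Phi(PMP'^\top)$.

**Decode:**

1. Run Algorithm 1 on the first two sketches to get $\widetilde S_1$ and $\widetilde S_2$. Define $\widehat C=(M\Delta_1-\widetilde S_1)H_1^\top$ and $\widehat R=H_2(\Delta_2M-\widetilde S_2^\top)$. The products $F\widehat C$, $A_0\widehat C$, $P\widehat C$ and $\widehat RP'^\top$ can be computed from the measurements.
2. Find $\widetilde W\in\arg\min_{\|W\|_2\le3}\|F\widehat C-WA_0\widehat C\|_F$, and put $\Gamma=(F\widehat C)^\dagger\widetilde W$.
3. Let $Y=M-\widehat C\Gamma\widehat R$, and compute $\Phi(PYP'^\top)$ for each triple. Let $\widehat Y_{ij}$ be the median, over the triples, of $\varsigma(i)\varsigma'(j)\,\Phi(PYP'^\top)_{g(h(i),h'(j))}$.

**Output:** $\mathcal P_{\mathcal K}(\widehat Y)$.

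---

For the last phase, fix a code $\mathrm{enc}:[d]\to\{\pm1\}^{\tau}$ with $\tau=O(\log d)$ that efficiently corrects $\gamma_0\tau$ errors (Lemma E.5). Let $\Xi_l=\mathrm{diag}(\mathrm{enc}(i)_l)_{i\in[d]}$.

---

**Algorithm 3** Hashing Phase, for $M\in\mathbb R^{d\times d}$

1. Draw CountSketches $P,P'$ with $D$ rows. Put $M_0=PMP'^\top$. For $l\in[\tau]$, put $M_l=P\Xi_lMP'^\top$ and $M_{\tau+l}=PM\Xi_lP'^\top$.
2. Apply Algorithm 2 to each of these matrices to get $\widehat S_0,\dots,\widehat S_{2\tau}$.
3. For each cell $c\in\mathrm{supp}(\widehat S_0)$, form the signs of $\widehat S_l(c)\widehat S_0(c)$ for $l\in[2\tau]$. Decode the first half to $i$ and the second half to $j$. If both decodings succeed and $(h(i),h'(j))=c$, set $\widehat S_{ij}=\varsigma(i)\varsigma'(j)\widehat S_0(c)$.

**Output:** $\widehat S$, whose other entries are zero.

---

All measurements are linear in $M$ and are chosen before $M$ is seen.

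## 4 Main Theory

**Definition 4.1.** A *scheme* with $n$ measurements is a random linear map $\mathcal A:\mathbb R^{d\times d}\to\mathbb R^n$, drawn independently of the input, together with a measurable decoder that receives $\mathcal A(M)$ and the random choices. The scheme may depend on $d,r,k,s$.

### 4.1 Results for the Generic Model

**Theorem 4.2** (Efficient and stable recovery). There is an absolute constant $c_0>0$ such that the following holds whenever $\alpha\beta r\le c_0$. For each $\delta\in(0,1/2)$ there is a scheme with

$$n\lesssim(r^2+rk+s)\,\log^6(2rs)\,\log d\,\log(1/\delta)$$

measurements such that, for every $X^*\in\mathcal C$, $S^*\in\mathcal K$, $E\in\mathbb R^{d\times d}$ and $T\ge1$, with probability at least $1-\delta$,

$$\|\widehat S-S^*\|_F\lesssim2^{-T}\|S^*\|_F+\|E\|_F .$$

The decoding time is $T\cdot\mathrm{poly}(r,s,\log d,\log(1/\delta))$.

**Remark 4.3.** The error bound involves neither the size nor the spectrum of $X^*$, and the same measurements serve for every $T$. The condition on $\beta$ is optimal up to a constant: if $\alpha\beta r\ge1$ and $s\ge k^2$, a $k\times k$ block of ones lies in both $\mathcal C$ and $\mathcal K$.

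Time is counted in real arithmetic, up to the usual logarithmic dependence on the accuracy of the convex programs. Both programs are semidefinite programs over bounded sets. The proofs use only the feasibility and objective value of their solutions, so an additive error $\zeta$ in the objectives adds $O(\zeta)$ to the bound.

The next theorem shows that $n_*$ is the exact order of the noiseless problem.

**Theorem 4.4** (Optimal number of measurements). Let $E=0$.

(a) If $\alpha\beta r\le1/8$, there is a scheme with $n\le24n_*$ that returns $S^*$ with probability one for every $(X^*,S^*)\in\mathcal C\times\mathcal K$.

(b) If $\alpha\ge2$ and $n<\max\{r^2/4,\ rk,\ s\}$, then every scheme has an input in $\mathcal C\times\mathcal K$ on which it returns $S^*$ with probability zero. In particular, $n\ge n_*/6$ is necessary.

**Remark 4.5.** The decoder in (a) is not efficient. Part (b) shows that the efficient scheme of Theorem 4.2 is optimal up to logarithmic factors among schemes that allow exact recovery. The cross term $rk$ shows that the arrangement of the corruptions matters. If they lie in distinct rows and columns, the cost is $\Theta(r^2+s)$. If they may all lie in one row, it is $\Theta(r^2+rs)$.

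**Theorem 4.6** (Uniform recovery). Let $\alpha\ge2$ and $3\le r\le d/4$. For every linear map $\mathcal A$ with $n\le rd/16$ measurements, there are $X_1,X_2\in\mathcal C$ such that

$$\mathcal A(X_1)=\mathcal A(X_2+e_1e_1^\top).$$

**Remark 4.7.** For constant rank $r\ge3$ and one corrupted entry, a random operator needs $O(1)$ measurements, while a fixed operator needs $\Omega(d)$. The design of the random operator also matters. The proof of Theorem 4.4(b) shows that i.i.d. Gaussian sensing matrices fail whenever $n\le rd$.

### 4.2 Results for Specific Models

Assume $\alpha\beta r\le c_0$, and let $n_0$ be the number of measurements in Theorem 4.2.

**Robust Matrix Sensing.** We observe $y_i=\langle A_i,X^*+S^*\rangle+\epsilon_i$, with i.i.d. noise $\epsilon_i\sim N(0,\nu^2)$. We require $\|A_i\|_F=d$, which matches the energy of a standard normal sensing matrix.

**Corollary 4.8.** For every $n\ge n_0$ there is a random design with at most $n$ measurements such that, for each $(X^*,S^*)\in\mathcal C\times\mathcal K$, with probability at least $1-\delta-e^{-d^2/2}$,

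$$\|\widehat S-S^*\|_F^2\lesssim4^{-T}\|S^*\|_F^2+\nu^2n_0/n .$$

**Remark 4.9.** Compared with Corollary 4.11 of Zhang et al. (2017), the term $rd$ becomes $r^2+rk$, up to logarithmic factors, in both the sample size and the statistical error. Their result uses a Gaussian design and also estimates $X^*$.

**Robust PCA.** Suppose the matrix (1.1) arrives as a stream of additive entry updates, chosen independently of the algorithm's randomness.

**Corollary 4.10.** A one-pass algorithm achieves the guarantee of Theorem 4.2 with $n_0$ real counters. The size of its random seed and its update time are $\mathrm{poly}(r,s,\log d,\log(1/\delta))$.

## 5 Conclusions

An unknown incoherent background of rank $r$ raises the cost of exact sparse recovery from $\Theta(s)$ to $\Theta(r^2+rk+s)$ measurements. A stable decoder attains this cost up to logarithmic factors, in time polylogarithmic in the dimension. The results are theoretical, and we have not optimized the constants or the power of the logarithm. Two questions remain: (1) Can an efficient and stable scheme use only $O(r^2+rk+s\log d)$ measurements? (2) What is the optimal number of measurements when they may be chosen adaptively?

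## A Proof of the Main Theory

We call an event *likely* if, for any fixed $\gamma>0$, it has probability at least $1-\gamma$ once $c_1,\dots,c_6$ and the constants hidden in $\lesssim$ are large enough. An intersection of boundedly many likely events is likely.

If $G$ is a Gaussian matrix, a CountSketch, a sampling matrix $\Delta_i$, or $A_0$, then $\mathbb E\,G^\top G=I$. By Markov's inequality,

$$\|GZ\|_F\lesssim\|Z\|_F\quad\text{is likely whenever }Z\text{ is independent of }G.\tag{A.1}$$

Set $c_0=\varepsilon^2/24$.

### A.1 Proof of Theorem 4.2

We need four lemmas, which are proved in Section B. A matrix $G$ has *distortion* $\theta$ on a subspace with orthonormal basis $U$ if $\|U^\top G^\top GU-I\|_2\le\theta$.

**Lemma A.1** (Annihilation). Fix $M'=X'+S'+E'\in\mathbb R^{D\times D}$. Suppose that $\mathrm{rank}\,X'\le r$, $\mathrm{lev}(\mathrm{col}\,X')\le\varepsilon^2/k$, $\mathrm{lev}(\mathrm{row}\,X')\le\varepsilon^2/b$ and $S'\in\mathcal K(s,k,b)$. Then it is likely that the output of Algorithm 1 satisfies

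$$\|S^{(T)}-S'\|_F\lesssim2^{-T}\|S'\|_F+\|E'\|_F .$$

**Lemma A.2** (Joining the strips). Let $U,V$ be orthonormal bases of the column and row spaces of $X$. Suppose that $\sigma_{\min}(A_0U)\ge1/2$ and $\sigma_{\min}(B_0V)\ge1/2$, and that $F$ has distortion $1/2$ on $\mathrm{col}\,\widehat C+\mathrm{col}\,X$. Put $E_C=\widehat C-XB_0^\top$ and $E_R=\widehat R-A_0X$. If $\|E_C\|_F$, $\|A_0E_C\|_F$ and $\|E_R\|_F$ are at most $\eta$, then

$$\|X-\widehat C\Gamma\widehat R\|_F\le33\eta .$$

**Lemma A.3** (Final estimate). Let $Y=S+\widetilde E$, where $S\in\mathcal K$ and $\widetilde E$ are independent of the triples in Algorithm 2. Then it is likely that $\|\mathcal P_{\mathcal K}(\widehat Y)-S\|_F\le5\|\widetilde E\|_F$.

**Lemma A.4** (Hashing preserves incoherence). Let $\mathcal U\subseteq\mathbb R^d$ have dimension at most $r$ and leverage at most $c_0/k$. For a CountSketch $P$ with $D$ rows, it is likely that $\mathrm{lev}(P\mathcal U)\le6c_0/k$.

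*Proof of Theorem 4.2.*

**Step 1: Algorithm 2.** Fix $M=X+S+E\in\mathbb R^{D\times D}$ with $S\in\mathcal K$ and $\mathrm{rank}\,X\le r$. Suppose the column and row spaces of $X$, with orthonormal bases $U$ and $V$, have leverage at most $\ell=\varepsilon^2/(4k)$. Put $\eta_0=2^{-T}\|S\|_F+\|E\|_F$. We claim that the error of Algorithm 2 is likely $O(\eta_0)$.

It is likely that $S\Delta_1\in\mathcal K(s,k,b)$ and $V^\top\Delta_1^2V\succeq I/2$. Both statements are trivial if $p=1$. Otherwise $pk=c_1L$, and the Chernoff bound shows that the first fails with probability at most $De^{-c_1L/3}$. The second follows from Lemma E.2, because the summands of $V^\top\Delta_1^2V$ have norm at most $\ell/p\le1/(c_1L)$.

On this event the row space of $X\Delta_1$, which is $\mathrm{col}(\Delta_1V)$, has leverage at most $2\ell/p\le\varepsilon^2/b$. Lemma A.1 therefore applies to $M\Delta_1$. Together with (A.1), it shows that likely

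$$\|\widetilde S_1-S\Delta_1\|_F\lesssim\eta_0 .$$

The same argument applies to $M^\top\Delta_2$. Now

$$E_C=(S\Delta_1-\widetilde S_1+E\Delta_1)H_1^\top,\qquad E_R=H_2(\Delta_2S-\widetilde S_2^\top+\Delta_2E).$$

Each $H_i$ is independent of the matrix it multiplies, and $A_0$ is independent of $E_C$. By (A.1), the three norms in Lemma A.2 are likely $O(\eta_0)$.

By Lemma E.1, it is likely that $H_1$, $H_2$ and $F$ have distortion $1/2$ on $\mathrm{col}(\Delta_1V)$, $\mathrm{col}(\Delta_2U)$ and $\mathrm{col}\,\widehat C+\mathrm{col}\,X$, respectively. The last space has dimension at most $q+r$. All hypotheses of Lemma A.2 then hold. Thus $Y=S+\widetilde E$, where $\widetilde E=E+X-\widehat C\Gamma\widehat R$ has Frobenius norm $O(\eta_0)$ and is independent of the triples. Lemma A.3 proves the claim.

Since $b\lesssim L$ and $r\sqrt s\le r^2+s$, the number of measurements in Algorithm 2 is

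$$O\big(m_1m_2+q^2+L(mq+w)\big)=O(n_*L^6).$$

**Step 2: Algorithm 3.** The leverages of $X^*$ are at most $\alpha r/d\le c_0/k$. Multiplication by $\Xi_l$ changes neither leverages nor supports. Write $M_l=X_l+S_l+E_l$ for the images of the three terms in (1.1).

With probability at least $1-2s^2/D$, the map $h$ is injective on the nonzero rows of $S^*$ and $h'$ is injective on its nonzero columns. In that case $S_l\in\mathcal K$ and $\|S_l\|_F=\|S^*\|_F$.

Call $l$ *good* if this injectivity holds and $\|\widehat S_l-S_l\|_F\le\eta_1$, where $\eta_1$ is a large constant multiple of $2^{-T}\|S^*\|_F+\|E\|_F$. By Lemma A.4, (A.1) and Step 1, we may fix the constants so that each $l$ is good with probability at least $1-\gamma_0/100$. By Markov's inequality, with probability at least $0.95$, the index $0$ is good and at most $\gamma_0\tau/2$ other indices are not good. Assume this event.

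For each cell $c\in[D]^2$, let $x_c=S_0(c)$ and define $z_c\ge0$ by

$$z_c^2=|\widehat S_0(c)-x_c|^2+\frac{2}{\gamma_0\tau}\sum_{l\ge1\text{ good}}|\widehat S_l(c)-S_l(c)|^2 .$$

Then $\sum_cz_c^2\le(1+4/\gamma_0)\eta_1^2$. The preimages of the cells partition $[d]^2$. Each preimage contains at most one nonzero entry of $S^*$ and at most one of $\widehat S$.

Suppose $|x_c|>z_c$, and let $(i,j)$ be the nonzero position of $S^*$ that is hashed to $c$. Then $\widehat S_0(c)$ has the sign of $x_c$. Moreover, $S_l(c)=\mathrm{enc}(i)_lx_c$ and $S_{\tau+l}(c)=\mathrm{enc}(j)_lx_c$ for $l\in[\tau]$. Fewer than $\gamma_0\tau/2$ good indices have error at least $|x_c|$ in this cell. Both words therefore have at most $\gamma_0\tau$ wrong symbols, so $(i,j)$ is decoded correctly. The error on the preimage of $c$ is at most $z_c$.

If instead $|x_c|\le z_c$, the error on the preimage is at most $|x_c|+|\widehat S_0(c)|\le3z_c$. Summing squares over the cells gives $\|\widehat S-S^*\|_F\le\eta_2$, where $\eta_2=3\sqrt{1+4/\gamma_0}\,\eta_1$.

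**Step 3: Amplification.** Run $O(\log(1/\delta))$ independent copies. With probability at least $1-\delta$, more than half of the outputs lie within $\eta_2$ of $S^*$. Return the output that is the center of the smallest ball containing more than half of the outputs. This ball has radius at most $2\eta_2$ and contains an accurate output, so the error is at most $3\eta_2$.

Each copy calls Algorithm 2 a total of $2\tau+1=O(\log d)$ times, with $D=O(r^2s^2)$ and $L=O(\log(2rs))$. This gives the stated number of measurements and running time. ∎

### A.2 Proof of Theorem 4.4

The first lemma below gives the upper bound. The second underlies all our lower bounds.

**Lemma A.5.** Let $\alpha\beta r\le1/8$ and fix $X^*\in\mathcal C$. Let $A,B$ be independent Gaussian matrices with $m_0=r+11k+\lceil2\sqrt s\rceil$ rows. Almost surely, every nonzero $Q\in\mathcal K(2s,2k,2k)$ satisfies

$$\mathrm{rank}\big(A(X^*+Q)B^\top\big)>\mathrm{rank}\,X^* .$$

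**Lemma A.6.** Let $\mathcal W\subseteq\mathbb R^{d\times d}$ be a subspace of dimension at most $n$, and let $j\ge1$. For almost every $U\in\mathbb R^{d\times j}$ there is a subspace $\mathcal R\subseteq\mathbb R^d$ of dimension at most $n/j$ that contains every row of every $A\in\mathcal W$ with $U^\top A=0$.

*Proof of Theorem 4.4(a).* Take $A,B$ as in Lemma A.5. Let $\Psi:\mathbb R^{m_0\times m_0}\to\mathbb R^n$ be an independent Gaussian map, where

$$n=2rm_0+s+1\le4r^2+24rk+4s .$$

Measure $y=\Psi(AMB^\top)$. Call $(Y,S)$ feasible if $\mathrm{rank}\,Y\le r$, $S\in\mathcal K$ and $\Psi(Y+ASB^\top)=y$. The decoder returns $S$ from a feasible pair that minimizes $\mathrm{rank}\,Y$.

Given $A$ and $B$, the nonzero matrices $Y+ASB^\top-AMB^\top$, with $\mathrm{rank}\,Y\le r$ and $S\in\mathcal K$, form a semialgebraic set of dimension at most $2rm_0+s<n$. Each is annihilated by a set of maps $\Psi$ of codimension $n$. By Lemma E.4, almost surely none is annihilated.

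Hence every feasible pair satisfies $Y=A(X^*+S^*-S)B^\top$. The true pair has $\mathrm{rank}\,Y\le\mathrm{rank}\,X^*$. By Lemma A.5, every pair with $S\ne S^*$ has larger rank. ∎

*Proof of Theorem 4.4(b).* For $1\le j\le d$, let $\mathcal O_j$ be the set of full-rank $d\times j$ matrices whose column space has leverage less than $2j/d$. This set is open. It is nonempty, as we see by taking indicator vectors of $j$ disjoint sets of size $\lfloor d/j\rfloor>d/(2j)$.

Fix $j\in[r]$ and a support pattern $\Lambda$ allowed in $\mathcal K$, both to be chosen below. Draw $[U,Y']$ and $[Y,V]$ independently from a density on $\mathcal O_r$, where $U$ and $Y$ have $j$ columns. Put $X^*=UY^\top+Y'V^\top\in\mathcal C$, and let $S^*$ be an independent standard Gaussian matrix supported on $\Lambda$.

Fix the random choices of the scheme, and let $\mathcal W$ be the span of its sensing matrices. Define

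$$\mathcal T=\{UZ^\top+Z'V^\top\},\qquad\mathcal W_{U,V}=\mathcal W\cap\mathcal T^\perp=\{A\in\mathcal W:U^\top A=0,\ AV=0\},$$

where $Z,Z'$ range over all matrices of the appropriate sizes. Taking orthogonal complements gives

$$Q\perp\mathcal W_{U,V}\iff\mathcal A(Q)\in\mathcal A(\mathcal T).\tag{A.2}$$

Suppose that some nonzero $Q$ supported on $\Lambda$ is orthogonal to $\mathcal W_{U,V}$. By (A.2), there is a direction in the space of parameters $(Y,Y',S^*)$ along which $S^*$ changes and the measurements do not. The decoder is correct at no more than one point of each line in this direction. Its success probability given $(U,V)$ is therefore zero.

Such a $Q$ exists for almost every $(U,V)$ in each of the three cases.

- If $n<s$, take $j=r$ and let $\Lambda$ consist of $s$ positions from $k$ cyclic diagonals. A suitable $Q$ exists because $\dim\mathcal W<s$.
- If $n<rk$, take $j=r$ and $\Lambda=\{1\}\times[k]$. Lemma A.6 gives $\dim\mathcal R<k$. Choose a nonzero $z\perp\mathcal R$ supported on $[k]$, and put $Q=e_1z^\top$.
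- If $n<r^2/4$, take $j=\lceil r/2\rceil$ and $\Lambda=\{(1,1)\}$. Then $\dim\mathcal R\le r-j$. For almost every $V$, no nonzero vector of $\mathcal R$ is orthogonal to all $r-j$ columns of $V$. Hence $\mathcal W_{U,V}=\{0\}$.

By Fubini's theorem, the scheme succeeds with probability zero on almost every input from this distribution.

Finally, suppose the $A_i$ are i.i.d. Gaussian and $n\le rd$. With $j=r$, the matrices $U^\top A_i$ are almost surely linearly independent. Thus $\mathcal W_{U,V}=\{0\}$, which proves the last claim of Remark 4.7. ∎

### A.3 Proof of Theorem 4.6

*Proof.* Let $j=\lfloor(r-1)/2\rfloor\ge r/4$. Choose $[U,U']$ and $[V,V']$ in $\mathcal O_{2j}$, each block having $j$ columns, so that Lemma A.6 applies to $U$ and its transposed version applies to $V$. Define $\mathcal T$ and $\mathcal W_{U,V}$ as above. All matrices in $\mathcal W_{U,V}$ have their rows in a space $\mathcal R$ and their columns in a space $\mathcal R'$, each of dimension at most $n/j\le d/4$.

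The orthogonal complement of $\mathcal R'+\mathrm{col}[U,U']$ has dimension at least $d/2$. Let $u$ be a vertex of its intersection with $[-1,1]^d$. At least $d/2$ coordinates of $u$ equal $\pm1$, so

$$\mathrm{lev}(\mathrm{col}[U,U',u])<4j/d+2/d\le2r/d .$$

Choose $v\perp\mathcal R+\mathrm{col}[V,V']$ in the same way. For large $t$, the strict leverage bounds persist when $u,v$ are replaced by $\tilde u=e_1+tu$ and $\tilde v=e_1+tv$. Fix such a $t$.

Every $A\in\mathcal W_{U,V}$ satisfies $u^\top A=0$ and $Av=0$, so $\tilde u^\top A\tilde v=A_{11}$. By (A.2), there are $Z,Z'$ with

$$\mathcal A(\tilde u\tilde v^\top+UZ^\top+Z'V^\top)=\mathcal A(e_1e_1^\top).$$

For $\lambda>0$, put

$$X_2=\lambda(UV'^\top+U'V^\top),\qquad X_1=U(\lambda V'+Z)^\top+(\lambda U'+Z')V^\top+\tilde u\tilde v^\top .$$

Then $\mathcal A(X_1-X_2)=\mathcal A(e_1e_1^\top)$ and $X_2\in\mathcal C$. The column and row spaces of $X_1$ lie in $\mathrm{col}[U,U'+Z'/\lambda,\tilde u]$ and $\mathrm{col}[V,V'+Z/\lambda,\tilde v]$. For large $\lambda$, both spaces have dimension $2j+1\le r$ and leverage below $2r/d$. Hence $X_1\in\mathcal C$. ∎

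## B Proofs of Technical Lemmas in Appendix A

We use one elementary property of the projection. Let $S\in\mathcal K(s,a,b)$, $\bar S=\mathcal P_{\mathcal K(s,a,b)}(G)$ and $\Omega=\mathrm{supp}\,S\cup\mathrm{supp}\,\bar S$. Both matrices vanish outside $\Omega$, so optimality gives $\|(G-\bar S)_\Omega\|_F\le\|(G-S)_\Omega\|_F$. Therefore

$$\|\bar S-S\|_F\le2\|(G-S)_\Omega\|_F .\tag{B.1}$$

### B.1 Proof of Lemma A.1

Put $\sigma_0=br/\varepsilon^2$ and $\mathcal K_2=\mathcal K(2s,2k,2b)$. Let $U,V$ be orthonormal bases of the column and row spaces of $X'$. By Lemma E.1 and a union bound, the following are likely.

- **(i)** $B$ has distortion $\varepsilon$ on every coordinate subspace of dimension at most $\sigma_0$.
- **(ii)** $B$ has distortion $\varepsilon/\sqrt b$ on $\mathrm{col}[V,e_j]$ for every $j$.

Fix such a $B$. Applying (i) row by row, and using $\sigma_0\ge4b$, we get for all $Q,Z\in\mathcal K_2$

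$$|\langle QB^\top,ZB^\top\rangle-\langle Q,Z\rangle|\le\varepsilon\|Q\|_F\|Z\|_F .\tag{B.2}$$

Next, let $Y$ be any matrix with $m_2$ columns, and let $J$ index the $\min\{\sigma_0,D\}$ largest values of $\|Yb_j\|_2$. By (i),

$$\sum_{j\in J}\|Yb_j\|_2^2\le2\|Y\|_F^2,\qquad\|Yb_j\|_2^2\le\frac{2\|Y\|_F^2}{\sigma_0}\quad\text{for }j\notin J.\tag{B.3}$$

The following lemma, proved in Section C, controls $A$. Its nuclear-norm bound allows $\Theta^{(t)}$ to depend on the sketch in any way.

**Lemma B.1.** Suppose $B$ satisfies (i), and put $\bar A=A^\top A-I$. It is likely that $\|U^\top\bar AU\|_2\le\varepsilon/4$ and that, for all $Q,Z\in\mathcal K_2$,

$$\|(QB^\top)^\top\bar AZB^\top\|_*\le\varepsilon\|Q\|_F\|Z\|_F,\qquad\|U^\top\bar AQB^\top\|_F\le\varepsilon\|Q\|_F .\tag{B.4}$$

*Proof of Lemma A.1.* Assume the conclusions of Lemma B.1. By (B.2) and (B.4), both $\|ZB^\top\|_F$ and $\|AZB^\top\|_F$ are at most $\sqrt2\|Z\|_F$ for $Z\in\mathcal K_2$. Put $\eta=\|AE'B^\top\|_F$, which is likely $O(\|E'\|_F)$ by (A.1).

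Let $\Theta^*=I-\Pi_{\mathrm{col}(BV)}$. Then $X'B^\top\Theta^*=0$. By (ii) and the leverage bound on $V$,

$$\|(I-\Theta^*)b_j\|_2\le\frac{\|V^\top B^\top Be_j\|_2}{\sigma_{\min}(BV)}\le\sqrt2\cdot\frac{2\varepsilon}{\sqrt b} .$$

Hence $\Theta^*\in\mathcal D$.

Fix an iteration, and write $Z=S'-S^{(t)}\in\mathcal K_2$ and $\Theta=\Theta^{(t)}$. Then $N^{(t)}=A(X'+Z+E')B^\top$. Define $Y$ by $X'B^\top\Theta=UY$. Comparing $\Theta$ with $\Theta^*$ gives

$$\|AUY\|_F\le\|N^{(t)}\Theta^*\|_F+\|A(Z+E')B^\top\|_F\le2\big(\sqrt2\|Z\|_F+\eta\big).$$

Since $\sigma_{\min}(AU)\ge1/\sqrt2$, we obtain

$$\|Y\|_F\le4\|Z\|_F+3\eta .\tag{B.5}$$

Let $G=S^{(t)}+A^\top N^{(t)}\Theta B$. For $Q\in\mathcal K_2$ with $\|Q\|_F=1$,

$$\langle Q,G-S'\rangle=\underbrace{\langle AQB^\top,AZB^\top\Theta\rangle-\langle Q,Z\rangle}_{I_1}+\underbrace{\langle AQB^\top,AUY\rangle}_{I_2}+\underbrace{\langle AQB^\top,AE'B^\top\Theta\rangle}_{I_3}.$$

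The first term equals

$$I_1=\langle QB^\top,\bar AZB^\top\Theta\rangle+\big(\langle QB^\top,ZB^\top\rangle-\langle Q,Z\rangle\big)-\langle QB^\top(I-\Theta)^\top,ZB^\top\rangle .$$

Each row of $Q$ has at most $2b$ nonzero entries. The definition of $\mathcal D$ and the Cauchy–Schwarz inequality give $\|QB^\top(I-\Theta)^\top\|_F\le3\sqrt2\,\varepsilon$. With (B.4), (B.2) and $\|\Theta\|_2\le1$, this yields

$$|I_1|\le(\varepsilon+\varepsilon+6\varepsilon)\|Z\|_F=8\varepsilon\|Z\|_F .$$

The second term equals $I_2=\langle Q,UYB\rangle+\langle U^\top\bar AQB^\top,Y\rangle$. Let $u_i$ be the rows of $U$, and let $\Omega=\mathrm{supp}\,Q$. Split the columns as in (B.3). For $j\in J$, we use that $\Omega$ has at most $2k$ entries per column. For $j\notin J$, we use that it has at most $2b$ entries per row and that $\sum_i\|u_i\|_2^2\le r$. This gives

$$\|(UYB)_\Omega\|_F^2\le\sum_{(i,j)\in\Omega}\|u_i\|_2^2\,\|Yb_j\|_2^2\le\Big(2k\cdot\frac{\varepsilon^2}{k}\cdot2+2br\cdot\frac2{\sigma_0}\Big)\|Y\|_F^2=8\varepsilon^2\|Y\|_F^2 .$$

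By (B.4) and (B.5), $|I_2|\le4\varepsilon\|Y\|_F\le16\varepsilon\|Z\|_F+12\varepsilon\eta$. Finally, $|I_3|\le\sqrt2\,\eta$.

Since $\varepsilon=1/100$, we have $|\langle Q,G-S'\rangle|\le\|Z\|_F/4+2\eta$ for every such $Q$. By (B.1),

$$\|S^{(t+1)}-S'\|_F\le\tfrac12\|S^{(t)}-S'\|_F+4\eta .$$

The events used do not depend on $t$. Induction gives $\|S^{(T)}-S'\|_F\le2^{-T}\|S'\|_F+8\eta$. ∎

### B.2 Proof of Lemma A.2

*Proof.* The matrix $W^*=FU(A_0U)^\dagger$ has spectral norm at most $2\sqrt2<3$ and satisfies $W^*A_0X=FX$. The columns of $E_C$ lie in $\mathrm{col}\,\widehat C+\mathrm{col}\,X$. Therefore

$$\|F\widehat C-\widetilde WA_0\widehat C\|_F\le\|FE_C-W^*A_0E_C\|_F\le5\eta .$$

Let $W=\widehat C\Gamma$, and let $\Pi$ be the projector onto $\mathrm{col}(F\widehat C)$. Then

$$FW=\Pi\widetilde W,\qquad F(\widehat C-WA_0\widehat C)=\Pi(F\widehat C-\widetilde WA_0\widehat C).$$

The distortion bound on $\mathrm{col}\,\widehat C$ gives $\|W\|_2\le5$ and $\|(I-WA_0)\widehat C\|_F\le8\eta$. Substituting $XB_0^\top=\widehat C-E_C$, we get

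$$\|(I-WA_0)XB_0^\top\|_F\le8\eta+\eta+5\eta=14\eta .$$

The rows of $(I-WA_0)X$ lie in $\mathrm{col}\,V$, so $\|(I-WA_0)X\|_F\le28\eta$. The identity $X-W\widehat R=(I-WA_0)X-WE_R$ finishes the proof. ∎

### B.3 Proof of Lemma A.3

*Proof.* Fix a position $e=(i,j)$ and one triple. Another position falls in the same bucket as $e$ with probability at most $1/w+1/m$ if it shares a row or column with $e$. Otherwise this probability is at most $1/w+1/m^2\le2/w$. Hence $e$ collides with some other position of $\mathrm{supp}\,S$ with probability at most $2s/w+2k/m\le1/8$.

The signs $\varsigma(i)\varsigma'(j)$ of distinct positions are uncorrelated, and they are independent of the buckets. The contribution of the other entries of $\widetilde E$ to the bucket of $e$ therefore has second moment at most

$$v_e=\frac{2\|\widetilde E\|_F^2}{w}+\frac{\|\widetilde E_{i,*}\|_2^2+\|\widetilde E_{*,j}\|_2^2}{m}.$$

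So one triple estimates $Y_e$ to within $\sqrt{8v_e}$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, it is likely that $|\widehat Y_e-Y_e|^2\le8v_e$ for all $D^2$ positions.

If $\Omega$ is a support allowed in $\mathcal K(2s,2k,2k)$, then

$$\sum_{e\in\Omega}v_e\le\Big(\frac{4s}{w}+\frac{4k}{m}\Big)\|\widetilde E\|_F^2\le\frac14\|\widetilde E\|_F^2 .$$

Thus $\|(\widehat Y-S)_\Omega\|_F\le(1+\sqrt2)\|\widetilde E\|_F$, and (B.1) gives the claim. ∎

### B.4 Proof of Lemma A.4

*Proof.* Let $U$ be an orthonormal basis of $\mathcal U$, with rows $u_i$, and put $\ell_i=\|u_i\|_2^2$. For $a\in[D]$, let $y_a$ be the $a$-th row of $PU$ and let $\omega_a=\sum_{h(i)=a}\ell_i$. Define

$$\xi=\sum_{i\ne i'}\ell_i\ell_{i'}\mathbf 1\{h(i)=h(i')\},\qquad\text{so that}\qquad\mathbb E\,\xi\le r^2/D .$$

Expanding the squares and averaging over the signs gives

$$\mathbb E\Big[\sum_a\big(\|y_a\|_2^2-\omega_a\big)^2\,\Big|\,h\Big]\le2\xi,\qquad\mathbb E\Big[\|U^\top P^\top PU-I\|_F^2\,\Big|\,h\Big]\le2\xi .$$

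Since $D\ge c_6r^2k^2$, it is likely that $\xi$ and the two quantities inside these expectations are all at most $(c_0/k)^2$.

We have $\omega_a^2\le(c_0/k)\omega_a+\xi$, which gives $\omega_a\le c_0/k+\sqrt\xi\le2c_0/k$. Hence $\|y_a\|_2^2\le3c_0/k$ for all $a$, and $U^\top P^\top PU\succeq I/2$. The leverage of $P\mathcal U$ is therefore at most $6c_0/k$. ∎

### B.5 Proof of Lemma A.5

*Proof.* Let $r_0=\mathrm{rank}\,X^*$. For $\rho\ge1$, let $\mathcal S_\rho$ be the set of matrices of rank $\rho$ in $\mathcal K(2s,2k,2k)$. Such a matrix is a rational function of the $\rho$ rows and $\rho$ columns through a nonsingular minor. These contain at most $4k\rho$ nonzero entries, so

$$\dim\mathcal S_\rho\le\min\{4k\rho,\,2s\}.\tag{B.6}$$

Fix $Q\in\mathcal S_\rho$. Its column space is spanned by $\rho$ columns, so it is supported on a set $J$ of at most $2k\rho$ coordinates. Let $\Pi$ be the projector onto $\mathrm{col}\,Q\cap\mathrm{col}\,X^*$. Then

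$$\mathrm{tr}\,\Pi=\sum_{i\in J}\Pi_{ii}\le2k\rho\cdot\frac{\alpha r}{d}\le\frac\rho4 .$$

The same holds for the row spaces. Concatenating rank factorizations of $X^*$ and $Q$ writes $X^*+Q$ as a product with inner dimension $r_0+\rho$. Both factors have rank at least $r_0+3\rho/4$. By Sylvester's inequality, $Y=X^*+Q$ has rank $r_0+e$ with $e\ge\rho/2$.

Put $\mu=m_0-r_0$ and $e'=\min\{e,\mu\}$. Recall that the $a\times a'$ matrices of rank $t$ have codimension $(a-t)(a'-t)$. The set of $A$ with $\mathrm{rank}(AY)=r_0+x$ therefore has codimension $(\mu-x)(e-x)$, where $x\le e'$. For $x\le0$, this is at least $\mu e$. For $x>0$ and any such $A$, the set of $B$ with $\mathrm{rank}(AYB^\top)\le r_0$ has codimension $\mu x$. Moreover,

$$(\mu-x)(e-x)+\mu x\ \ge\ \mu e'-x(e'-x)\ \ge\ \tfrac34\mu e' .$$

So the pairs $(A,B)$ with $\mathrm{rank}(AYB^\top)\le r_0$ have codimension at least $\min\{3\mu\rho/8,\ 3\mu^2/4\}$. Since $\mu\ge11k+2\sqrt s$, this exceeds the right-hand side of (B.6). Apply Lemma E.4 for each $\rho$. ∎

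### B.6 Proof of Lemma A.6

*Proof.* Let $u_1,\dots,u_j$ be the columns of $U$. Put $\mathcal W_0=\mathcal W$ and $\mathcal W_i=\{A\in\mathcal W_{i-1}:A^\top u_i=0\}$. Let $\rho_i$ be the maximum, over $u\in\mathbb R^d$, of the rank of the map $A\mapsto A^\top u$ on $\mathcal W_{i-1}$.

Given $u_1,\dots,u_{i-1}$, this maximum is attained outside a proper algebraic set. So for almost every $U$, each $u_i$ attains it. Then $\sum_i\rho_i\le n$. Also $\rho_1\ge\dots\ge\rho_j$, because the spaces $\mathcal W_i$ decrease. Hence $\mathcal R=\{A^\top u_j:A\in\mathcal W_{j-1}\}$ has dimension $\rho_j\le n/j$.

Choose $Z_1,\dots,Z_{\rho_j}\in\mathcal W_{j-1}$ such that the vectors $Z_l^\top u_j$ form a basis of $\mathcal R$. Suppose that $A\in\mathcal W_j$ and $A^\top u\notin\mathcal R$ for some $u$. For small $t\ne0$, the vectors $Z_l^\top(u_j+tu)$ and $A^\top(u_j+tu)=tA^\top u$ are linearly independent. This contradicts the maximality of $\rho_j$. Thus every row of $A$ lies in $\mathcal R$. ∎

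## C Proof of the Auxiliary Lemma in Appendix B

*Proof of Lemma B.1.*

**Reduction to flat matrices.** For $1\le\sigma\le2s$, let $\mathcal F_\sigma$ be the set of matrices in $\mathcal K_2$ with exactly $\sigma$ nonzero entries, each equal to $\pm\sigma^{-1/2}$. Then $|\mathcal F_\sigma|\le(2D^2)^\sigma\le e^{2\sigma L}$. Put $\mathcal F=\bigcup_\sigma\mathcal F_\sigma$.

Let $Q\in\mathcal K_2$ have entry magnitudes $t_1\ge t_2\ge\cdots$. Then $Q=\sum_\sigma(t_\sigma-t_{\sigma+1})\sqrt\sigma\,Q_\sigma$ with $Q_\sigma\in\mathcal F_\sigma$. The coefficients are nonnegative, and their sum is

$$\sum_\sigma t_\sigma\big(\sqrt\sigma-\sqrt{\sigma-1}\big)\le\sum_{\sigma\le2s}\frac{t_\sigma}{\sqrt\sigma}\le\sqrt{3L}\,\|Q\|_F .$$

It therefore suffices to prove (B.4) on $\mathcal F$, with a loss of $\sqrt{3L}$ in each argument.

For $Q\in\mathcal F_\sigma$, write $K_Q=QB^\top$. We have $\|K_Q\|_F\le\sqrt2$ by (B.2). Also $\|Q_{*,j}\|_2^2\le2k/\sigma$ and $\sum_j\|Q_{*,j}\|_2^2=1$. For a unit vector $y$, the Cauchy–Schwarz inequality in each row and (B.3) give

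$$\|K_Qy\|_2^2\le2b\sum_j\|Q_{*,j}\|_2^2\,\langle b_j,y\rangle^2\le2b\Big(\frac{4k}{\sigma}+\frac2{\sigma_0}\Big).$$

Since $\sigma\le2s$ and $\sigma_0\ge br$, this shows

$$\|K_Q\|_2\le\lambda_0/\sqrt\sigma,\qquad\text{where }\lambda_0^2=8(bk+s/r).\tag{C.1}$$

Put $\theta=\sqrt{m_2/m_1}+\lambda_0\sqrt{L/m_1}$. By the choice of $m_1$, we can make $\theta L$ smaller than any given constant by increasing $c_3$.

**The nuclear-norm bound.** We use the standard decoupling of Gaussian quadratic forms (Arcones and Giné, 1993). Let $A'$ be an independent copy of $A$. Then $G=(A+A')/\sqrt2$ and $G'=(A-A')/\sqrt2$ are independent Gaussian matrices, and

$$A^\top A-A'^\top A'=G^\top G'+G'^\top G .$$

Jensen's inequality and the symmetry between $G$ and $G'$ give

$$\mathbb E\max_{Q,Z\in\mathcal F}\|K_Q^\top\bar AK_Z\|_*\le4\,\mathbb E\max_{\sigma'\le\sigma}\ \max_{Q\in\mathcal F_{\sigma'},\,Z\in\mathcal F_\sigma}\|(GK_Q)^\top G'K_Z\|_* .\tag{C.2}$$

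Let $\phi=\max_{Q\in\mathcal F}\|GK_Q\|_F$. Lemma E.3 and (C.1) give $\mathbb E\phi\le\sqrt2+O(\theta)\lesssim1$.

Now condition on $G$. Each matrix on the right of (C.2) is $m_2\times m_2$, and its expected squared Frobenius norm is at most $2\phi^2/m_1$. Its expected nuclear norm is thus at most $\phi\sqrt{2m_2/m_1}$. For any matrix $H$,

$$\|(GK_Q)^\top HK_Z\|_*\le\phi\,\|H\|_F\,\|K_Z\|_2 .$$

So the nuclear norm is a $\phi\lambda_0/\sqrt{\sigma m_1}$-Lipschitz function of the standard normal matrix $\sqrt{m_1}\,G'$. For each $\sigma$ there are at most $\sigma e^{4\sigma L}\le e^{5\sigma L}$ pairs $(Q,Z)$. By Lemma E.3, the right-hand side of (C.2) is $O(\theta\,\mathbb E\phi)=O(\theta)$.

By Markov's inequality, it is likely that the first bound in (B.4) holds with constant $O(\theta L)$. This is at most $\varepsilon$ for large $c_3$.

**The mixed bound.** By Lemma E.1, it is likely that $\|U^\top\bar AU\|_2\le\varepsilon/4$. Condition on such a value of $AU$, and write

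$$U^\top\bar AQB^\top=(U^\top\bar AU)U^\top QB^\top+(AU)^\top A(I-UU^\top)QB^\top .$$

For every $Q\in\mathcal K_2$, the first term has Frobenius norm at most $\varepsilon\|Q\|_F/2$.

The matrix $A(I-UU^\top)$ is independent of $AU$. For $Q\in\mathcal F_\sigma$, the Frobenius norm of the second term has mean at most $2\sqrt{r/m_1}\le2\theta$. Its Lipschitz constant in the underlying standard normal variables is at most $\sqrt2\lambda_0/\sqrt{\sigma m_1}$. By Lemma E.3 and Markov's inequality, its maximum over $\mathcal F$ is likely $O(\theta)$. On $\mathcal K_2$, the second term is therefore $O(\theta\sqrt L)\|Q\|_F\le\varepsilon\|Q\|_F/2$. ∎

## D Proofs for Specific Models

*Proof of Corollary 4.8.* Draw the operator of Theorem 4.2. Choose an orthogonal basis of the span of its sensing matrices, with each element of Frobenius norm $d$. Measure each element $t=\lfloor n/n_0\rfloor\ge n/(2n_0)$ times, and average.

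Given the operator, the averages have the same law as noiseless measurements of $X^*+S^*+E$, where $E$ has i.i.d. $N(0,\nu^2/(td^2))$ entries and is independent of the operator. A change of basis converts them into the measurements of Theorem 4.2. By Gaussian concentration, $\|E\|_F\le2\nu/\sqrt t$ with probability at least $1-e^{-d^2/2}$. Apply Theorem 4.2 conditionally on $E$. ∎

*Proof of Corollary 4.10.* The measurements are linear, so they can be maintained under additive updates. The only random objects whose size grows with $d$ are the CountSketches of Algorithm 3. Lemma A.4 and Step 2 of Section A.1 use only pairwise independence of $h,h'$ and four-wise independence of $\varsigma,\varsigma'$, with these four functions mutually independent. Such functions have descriptions of $O(\log(dD))$ bits. Each call of Algorithm 2 uses $\mathrm{poly}(r,s)$ further random numbers, and an update to $M$ changes one entry of each $M_l$. ∎

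## E Other Auxiliary Lemmas

**Lemma E.1** (Davidson and Szarek, 2001). There is an absolute constant $c$ such that the following holds for $\theta\in(0,1)$ and $x>0$. A Gaussian matrix with at least $c(j+x)/\theta^2$ rows has distortion $\theta$ on a fixed $j$-dimensional subspace with probability at least $1-2e^{-x}$.

**Lemma E.2** (Tropp, 2012). Consider independent positive semidefinite $j\times j$ matrices of spectral norm at most $R$, whose expectations sum to $I$. With probability at least $1-je^{-1/(8R)}$, their sum has smallest eigenvalue at least $1/2$.

**Lemma E.3.** Let $L\ge1$. For each integer $\sigma\ge1$, consider at most $e^{5\sigma L}$ functions of a standard normal vector, each with mean at most $\mu$ and Lipschitz constant at most $\lambda/\sqrt\sigma$. The supremum of all these functions has expectation at most $\mu+O(\lambda\sqrt L)$.

*Proof.* Let $x\ge\sqrt{20L}$. By Gaussian concentration, the supremum exceeds $\mu+\lambda x$ with probability at most $\sum_\sigma e^{5\sigma L-\sigma x^2/2}\le2e^{-x^2/4}$. Integrate over $x$. ∎

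**Lemma E.4** (Semialgebraic dimension count; see Bochnak et al., 1998). Let $\mathcal S$ and $\mathcal Z\subseteq\mathcal S\times\mathbb R^N$ be semialgebraic sets. If every fiber $\{z:(x,z)\in\mathcal Z\}$ has codimension greater than $\dim\mathcal S$, then the union of the fibers has Lebesgue measure zero in $\mathbb R^N$.

**Lemma E.5** (Spielman, 1996). There is an absolute constant $\gamma_0\in(0,1)$ such that for every $d\ge2$ there is a code $[d]\to\{\pm1\}^\tau$, with $\tau=O(\log d)$, that can be encoded, and decoded from up to $\gamma_0\tau$ errors, in time $\mathrm{poly}(\tau)$.
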